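# A Short Proof of the Linear Convergence of the Sparse Sampling Kaczmarz–Motzkin Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Zhang and Wang proved that the sparse sampling Kaczmarz–Motzkin method converges linearly in expectation, with an explicit rate. Their proof imports an error bound that rests on the restricted strong convexity of a dual problem. We give a short proof that includes this error bound. Since soft thresholding is monotone, the error of an iterate agrees in sign, on its support, with a vector in the row space. This alone bounds the error by the residual. The argument also gives a smaller contraction factor for every positive threshold.

## 1. Introduction

The Kaczmarz method [7] solves a consistent linear system

$$\mathbf A\mathbf x=\mathbf b,\qquad \mathbf A\in\mathbb R^{m\times n},\quad \mathbf b\ne\mathbf 0,$$

by projecting onto one equation at a time. Strohmer and Vershynin [16] obtained an explicit linear rate for its randomized version (RK). Adding a soft thresholding step [9] gives a method for the augmented basis pursuit problem

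$$\min_{\mathbf x}\ f(\mathbf x):=\lambda\|\mathbf x\|_1+\tfrac12\|\mathbf x\|_2^2\quad\text{s.t.}\quad\mathbf A\mathbf x=\mathbf b,\tag{1.1}$$

where $\lambda\ge0$. We write $\hat{\mathbf x}$ for its unique solution and $\mu:=|\hat{\mathbf x}|_{\min}$ for the smallest modulus of a nonzero entry of $\hat{\mathbf x}$. Schöpfer and Lorenz [13] proved a linear rate for the randomized sparse Kaczmarz method (SRK). Yuan, Zhang and Wang [19] combined SRK with the greedy sampling of [2, 5]. Their main result [19, Theorem 4.2] is the rate in the third row of Table 1 for this sparse sampling Kaczmarz–Motzkin method (SSKM).

The difficult part of that result is the error bound of [13],

$$D_f^{\mathbf x^*}(\mathbf x,\hat{\mathbf x})\le\frac{\mu+2\lambda}{\mu\,\tilde\sigma_{\min}^2(\mathbf A)}\,\|\mathbf A\mathbf x-\mathbf b\|_2^2,\qquad \mathbf x^*\in\partial f(\mathbf x)\cap\mathcal R(\mathbf A^T),\tag{1.2}$$

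whose notation is recalled in Section 2. It is deduced from the restricted strong convexity theorem of Lai and Yin [8, Section 4]. That theorem is proved by projecting onto the set of dual solutions and analyzing a constrained eigenvalue problem. A second route, through calmness and linear regularity [14, Theorem 3.9], leaves the constant unspecified and so does not give the rate. Recent work such as [18] still quotes the explicit bound.

We replace this chain by two elementary inequalities,

$$D_f^{\mathbf x^*}(\mathbf x,\hat{\mathbf x})\le\Big(\frac12+\frac{2\lambda}{\mu}\Big)\|\mathbf x-\hat{\mathbf x}\|_2^2,\qquad \tilde\sigma_{\min}(\mathbf A)\,\|\mathbf x-\hat{\mathbf x}\|_2\le\|\mathbf A\mathbf x-\mathbf b\|_2 .$$

The first is checked one coordinate at a time. The second holds even when $\mathbf A$ has a null space, and follows from a short induction on the support of $\mathbf x-\hat{\mathbf x}$. The only result we quote in the proof is the Lagrange multiplier rule.

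A passage through a Euclidean distance already occurs in the preprint of [13] (Theorem 3.5 there). It uses the distance to the feasible set, on bounded sets and with unspecified constants. The linear algebra behind our second inequality is also classical, as explained after Lemma 4.2. What we have not found in the literature is its application to the thresholded iterates.

**Table 1.** Contraction factors for the Bregman distance. The rows of $\mathbf A$ have unit norm, and $1\le\gamma_k\le\beta_k$.

| Method | Selection rule | Contraction factor |
|---|---|---|
| RK [16] | uniform | $1-\frac{\sigma_{\min}^2(\mathbf A)}{m}$ |
| SRK [13] | uniform | $1-\frac{\tilde\sigma_{\min}^2(\mathbf A)}{m}\cdot\frac{\mu}{2\mu+4\lambda}$ |
| SSKM [19] | largest of $\beta_k$ sampled residuals | $1-\frac{\beta_k\tilde\sigma_{\min}^2(\mathbf A)}{\gamma_km}\cdot\frac{\mu}{2\mu+4\lambda}$ |
| SSKM, Theorem 4.3 | largest of $\beta_k$ sampled residuals | $1-\frac{\beta_k\tilde\sigma_{\min}^2(\mathbf A)}{\gamma_km}\cdot\frac{\mu}{\mu+4\lambda}$ |

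Section 2 proves the first inequality, and Section 3 analyzes one step of the method. Section 4 proves the second inequality and the theorem. Section 5 gives examples concerning the constants, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Basic notions

Let $\sigma_{\min}$ denote the smallest positive singular value, and let $\mathbf A_J$ consist of the columns of $\mathbf A$ indexed by $J$. As in [13] and [14, Example 3.1], put

$$\tilde\sigma_{\min}(\mathbf A):=\min\{\sigma_{\min}(\mathbf A_J):J\subseteq[n],\ \mathbf A_J\neq\mathbf 0\}.\tag{2.1}$$

This is the constant in (1.2). It equals $\sigma_{\min}(\mathbf A)$ when $\mathbf A$ has full column rank. The verbal description of it in [19] omits the minimum over $J$, without which the theorem is false (Section 5.2).

The soft thresholding operator applies the nondecreasing function $S_\lambda(s)=\operatorname{sign}(s)\max\{|s|-\lambda,0\}$ to each entry of a vector. The conditions $\mathbf x^*\in\partial f(\mathbf x)$ and $\mathbf x=S_\lambda(\mathbf x^*)$ are equivalent, because both say that

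$$\mathbf x^*=\mathbf x+\mathbf p,\qquad |p_j|\le\lambda,\qquad p_jx_j=\lambda|x_j|\quad\text{for all } j.\tag{2.2}$$

For such a pair, the Fenchel conjugate is $f^*(\mathbf x^*)=\langle\mathbf x^*,\mathbf x\rangle-f(\mathbf x)=\frac12\|\mathbf x\|_2^2$.

The multiplier rule [12, Theorem 27.4] says that a feasible point minimizes a finite convex function on $\{\mathbf x:\mathbf A\mathbf x=\mathbf b\}$ if and only if some subgradient at that point lies in the row space $\mathcal R(\mathbf A^T)$. We may therefore fix

$$\hat{\mathbf x}^*\in\mathcal R(\mathbf A^T)\quad\text{with}\quad\hat{\mathbf x}=S_\lambda(\hat{\mathbf x}^*).\tag{2.3}$$

### 2.2. Bregman distance

**Definition 2.1.** For $\mathbf x^*\in\mathbb R^n$ and $\mathbf x=S_\lambda(\mathbf x^*)$, the Bregman distance to the solution is

$$D(\mathbf x^*):=D_f^{\mathbf x^*}(\mathbf x,\hat{\mathbf x})=f(\hat{\mathbf x})-f(\mathbf x)-\langle\mathbf x^*,\hat{\mathbf x}-\mathbf x\rangle .$$

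Substituting (2.2) gives two known expressions [14, Section 2]:

$$D(\mathbf x^*)=f(\hat{\mathbf x})-\langle\mathbf x^*,\hat{\mathbf x}\rangle+\tfrac12\|S_\lambda(\mathbf x^*)\|_2^2,\tag{2.4}$$

$$D(\mathbf x^*)=\tfrac12\|\mathbf x-\hat{\mathbf x}\|_2^2+\sum_{j=1}^n\big(\lambda|\hat x_j|-p_j\hat x_j\big).\tag{2.5}$$

**Lemma 2.2.** *For every $\mathbf x^*\in\mathbb R^n$ and $\mathbf x=S_\lambda(\mathbf x^*)$,*

$$\frac12\|\mathbf x-\hat{\mathbf x}\|_2^2\le D(\mathbf x^*)\le\Big(\frac12+\frac{2\lambda}{\mu}\Big)\|\mathbf x-\hat{\mathbf x}\|_2^2 .$$

*Proof.* By (2.2), the $j$-th summand in (2.5) lies in $[0,2\lambda|\hat x_j|]$, and it vanishes if $\hat x_j=0$ or $x_j\hat x_j>0$. In the remaining case $|x_j-\hat x_j|\ge|\hat x_j|\ge\mu$, so $2\lambda|\hat x_j|\le\frac{2\lambda}{\mu}(x_j-\hat x_j)^2$. Sum over $j$. ∎

## 3. Sparse sampling Kaczmarz–Motzkin method

As in [19], the rows $\mathbf a_i^T$ of $\mathbf A$ have unit norm, so the sampling distribution used there is uniform. Sample sizes $\beta_k\in[m]$ are given.

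**Algorithm 3.1 (SSKM [19]).** Start from $\mathbf x_0=\mathbf x_0^*=\mathbf 0$. For $k=0,1,\dots$, write $\mathbf r=\mathbf A\mathbf x_k-\mathbf b$ and do the following.

1. Draw a uniformly random subset $\tau_k\subseteq[m]$ of size $\beta_k$, independently of the past. Choose $i_k\in\tau_k$ maximizing $|r_i|$.
2. Take $t_k=r_{i_k}$ (*inexact step*), or take $t_k$ to minimize $f^*(\mathbf x_k^*-t\mathbf a_{i_k})+tb_{i_k}$ over $t\in\mathbb R$ (*exact step*).
3. Set $\mathbf x_{k+1}^*=\mathbf x_k^*-t_k\mathbf a_{i_k}$ and $\mathbf x_{k+1}=S_\lambda(\mathbf x_{k+1}^*)$.

Every $\mathbf x_k^*$ lies in $\mathcal R(\mathbf A^T)$. We write $D_k:=D(\mathbf x_k^*)$, and $\mathbb E_k$ for the expectation given $\tau_0,\dots,\tau_{k-1}$.

### 3.1. Sampling rule

Following [5, 19], define

$$\gamma_k:=\frac{\sum_{|\tau|=\beta_k}\|\mathbf r_\tau\|_2^2}{\sum_{|\tau|=\beta_k}\|\mathbf r_\tau\|_\infty^2}\in[1,\beta_k],\tag{3.1}$$

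with $\gamma_k:=\beta_k$ if $\mathbf r=\mathbf 0$. Each index belongs to $\tau_k$ with probability $\beta_k/m$. Hence

$$\mathbb E_k\,r_{i_k}^2=\mathbb E_k\|\mathbf r_{\tau_k}\|_\infty^2=\frac1{\gamma_k}\mathbb E_k\|\mathbf r_{\tau_k}\|_2^2=\frac{\beta_k}{\gamma_km}\|\mathbf r\|_2^2 .\tag{3.2}$$

### 3.2. Bregman projection procedure

The exact step computes a Bregman projection, but we need no theory of such projections. One calculation gives the descent estimate of [9] for both steps.

**Lemma 3.2.** *For either step, $D_{k+1}\le D_k-\frac12r_{i_k}^2$.*

*Proof.* Write $i=i_k$. By (2.2), corresponding entries of $\mathbf x_k^*-t\mathbf a_i$ and $\mathbf x_k-t\mathbf a_i$ differ by at most $\lambda$. Thus $\|S_\lambda(\mathbf x_k^*-t\mathbf a_i)\|_2\le\|\mathbf x_k-t\mathbf a_i\|_2$. Since $\langle\mathbf a_i,\hat{\mathbf x}\rangle=b_i$, formula (2.4) gives

$$
\begin{aligned}
D(\mathbf x_k^*-t\mathbf a_i)-D_k&=tb_i+\tfrac12\|S_\lambda(\mathbf x_k^*-t\mathbf a_i)\|_2^2-\tfrac12\|\mathbf x_k\|_2^2\\
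&\le tb_i+\tfrac12\|\mathbf x_k-t\mathbf a_i\|_2^2-\tfrac12\|\mathbf x_k\|_2^2=-tr_i+\tfrac12t^2 .
\end{aligned}
$$

The inexact step $t=r_i$ makes the last expression $-\frac12r_i^2$. The exact step minimizes the first line, so it does at least as well. ∎

## 4. Proof of linear convergence of the SSKM method

It remains to bound the error by the residual. The next lemma is the key step.

**Lemma 4.1.** *Let $\mathbf e\in\mathbb R^n$ and $\mathbf w\in\mathcal R(\mathbf A^T)$ satisfy $w_je_j>0$ whenever $e_j\ne0$. Then $\|\mathbf A\mathbf e\|_2\ge\tilde\sigma_{\min}(\mathbf A)\|\mathbf e\|_2$.*

*Proof.* We use induction on the size of $J=\operatorname{supp}\mathbf e$. If $J$ is empty or the columns of $\mathbf A_J$ are independent, the claim follows from (2.1).

Otherwise, choose $\mathbf h\ne\mathbf 0$ supported in $J$ with $\mathbf A\mathbf h=\mathbf 0$. Replacing $\mathbf h$ by $-\mathbf h$ if necessary, assume $\langle\mathbf e,\mathbf h\rangle\ge0$. The numbers $w_jh_j$ are not all zero, and their sum is $\langle\mathbf w,\mathbf h\rangle=0$. So one of them is negative, and for that index $e_jh_j<0$.

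Hence there is a smallest $t>0$ at which an entry of $\mathbf e':=\mathbf e+t\mathbf h$ indexed by $J$ vanishes. Then $\mathbf e'$ has smaller support than $\mathbf e$, and its nonzero entries have kept their signs. Also $\|\mathbf e'\|_2\ge\|\mathbf e\|_2$, because $\langle\mathbf e,\mathbf h\rangle\ge0$. By induction,

$$\|\mathbf A\mathbf e\|_2=\|\mathbf A\mathbf e'\|_2\ge\tilde\sigma_{\min}(\mathbf A)\|\mathbf e'\|_2\ge\tilde\sigma_{\min}(\mathbf A)\|\mathbf e\|_2 .\qquad∎$$

From now on, put $\sigma:=\tilde\sigma_{\min}(\mathbf A)$ if $\lambda>0$, and $\sigma:=\sigma_{\min}(\mathbf A)$ if $\lambda=0$.

**Lemma 4.2.** *If $\mathbf x^*\in\mathcal R(\mathbf A^T)$ and $\mathbf x=S_\lambda(\mathbf x^*)$, then $\sigma\|\mathbf x-\hat{\mathbf x}\|_2\le\|\mathbf A\mathbf x-\mathbf b\|_2$ and*

$$D(\mathbf x^*)\le\frac{\mu+4\lambda}{2\mu\sigma^2}\,\|\mathbf A\mathbf x-\mathbf b\|_2^2 .\tag{4.1}$$

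*Proof.* Using (2.3), put $\mathbf w=\mathbf x^*-\hat{\mathbf x}^*\in\mathcal R(\mathbf A^T)$ and $\mathbf e=\mathbf x-\hat{\mathbf x}=S_\lambda(\mathbf x^*)-S_\lambda(\hat{\mathbf x}^*)$. Since $S_\lambda$ is nondecreasing, $e_j\ne0$ implies $w_je_j>0$. For $\lambda>0$, the first claim is therefore Lemma 4.1. For $\lambda=0$, it holds because $\mathbf e=\mathbf w\in\mathcal R(\mathbf A^T)$. Lemma 2.2 now gives (4.1). ∎

*Remark.* The hypothesis of Lemma 4.1 says that $\mathbf e=\mathbf W\mathbf A^T\mathbf y$ for some $\mathbf y$ and some nonnegative diagonal matrix $\mathbf W$. The lemma is thus a form of the uniform bound on weighted pseudoinverses due to Dikin, Stewart, Todd, and Ben-Tal and Teboulle [3, 15, 17, 1]. For its constant, see [10, 4] and [11, Proposition 2]. The induction is Carathéodory's support reduction. Related sign arguments appear in proximity results for separable convex programs [6].

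**Theorem 4.3 (Noiseless case).** *With $\gamma_k$ as in (3.1), let*

$$q_k:=\begin{cases}1-\dfrac{\beta_k\tilde\sigma_{\min}^2(\mathbf A)}{2\gamma_km}\cdot\dfrac{\mu}{\mu+2\lambda},&\lambda>0,\\[2ex]1-\dfrac{\beta_k\sigma_{\min}^2(\mathbf A)}{\gamma_km},&\lambda=0,\end{cases}\qquad\quad\rho_k:=1-\frac{\beta_k\sigma^2}{\gamma_km}\cdot\frac{\mu}{\mu+4\lambda}.$$

*For either step, the iterates of Algorithm 3.1 satisfy*

$$\mathbb E_kD_{k+1}\le\rho_kD_k\le q_kD_k .\tag{4.2}$$

*Furthermore, let each $c_i\ge\rho_i$ be a function of $\tau_0,\dots,\tau_{i-1}$, for instance $c_i=q_i$. If the $c_i$ are nonnegative constants, then*

$$\mathbb ED_{k+1}\le c_k\,\mathbb ED_k,\qquad\mathbb E\|\mathbf x_{k+1}-\hat{\mathbf x}\|_2\le\Big(\prod_{i=0}^kc_i^{1/2}\Big)\sqrt{2\lambda\|\hat{\mathbf x}\|_1+\|\hat{\mathbf x}\|_2^2}.\tag{4.3}$$

*If the $c_i$ are positive and possibly random, then*

$$\mathbb E\Big[\|\mathbf x_{k+1}-\hat{\mathbf x}\|_2\prod_{i=0}^kc_i^{-1/2}\Big]\le\sqrt{2\lambda\|\hat{\mathbf x}\|_1+\|\hat{\mathbf x}\|_2^2}.\tag{4.4}$$

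*Remark.* The factor $q_k$ is that of [19], and $\rho_k<q_k$ whenever $\lambda>0$. In [19] the conclusion is written as (4.3) with $c_i=q_i$, up to the misprints noted in Section 5.2. Since $\gamma_k$ depends on $\mathbf x_k$, the factor $q_k$ is in general random. Inequalities (4.2) and (4.4) are the precise form of that conclusion in this case. Because $\gamma_i\le\beta_i$, the constant $c_i=1-\frac{\sigma^2}{m}\cdot\frac{\mu}{\mu+4\lambda}\in[0,1)$ is always admissible in (4.3), so the convergence is linear.

*Proof.* Lemma 3.2, identity (3.2) and the bound (4.1) give

$$\mathbb E_kD_{k+1}\le D_k-\frac{\beta_k}{2\gamma_km}\|\mathbf A\mathbf x_k-\mathbf b\|_2^2\le\rho_kD_k .$$

For $\lambda=0$ we have $\rho_k=q_k$. For $\lambda>0$ we have $\rho_k<q_k$, since $\mu+4\lambda<2(\mu+2\lambda)$. This proves (4.2).

For constant $c_i$, taking expectations gives $\mathbb ED_{k+1}\le c_k\mathbb ED_k$, and hence $\mathbb ED_{k+1}\le D_0\prod_{i\le k}c_i$. For positive random $c_i$, conditioning on $\tau_0,\dots,\tau_{k-1}$ gives

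$$\mathbb E\Big[D_{k+1}\prod_{i\le k}c_i^{-1}\Big]\le\mathbb E\Big[D_k\prod_{i<k}c_i^{-1}\Big]\le\dots\le D_0 .$$

Finally, $2D_0=2f(\hat{\mathbf x})=2\lambda\|\hat{\mathbf x}\|_1+\|\hat{\mathbf x}\|_2^2$, and $\|\mathbf x_{k+1}-\hat{\mathbf x}\|_2^2\le2D_{k+1}$ by Lemma 2.2. The inequality $\mathbb EX\le(\mathbb EX^2)^{1/2}$ yields (4.3) and (4.4). ∎

## 5. Examples

The proof is now complete. The examples below concern only the constants and the form of the statement.

### 5.1. Sharpness of the error bound

The authors of [14, Example 3.1] leave open whether the constant in (1.2) is the best possible. The constant in (4.1) is strictly smaller, and it is attained for every $\lambda$ and $\mu$.

To see this, take $\mathbf A=\mathbf I$, so that $\hat{\mathbf x}=\mathbf b$ and $\sigma=1$. Choose $j$ with $|\hat x_j|=\mu$, and form $\mathbf x^*$ from $\hat{\mathbf x}^*$ by changing the $j$-th entry to $-\lambda\operatorname{sign}(\hat x_j)$. Then $\|\mathbf A\mathbf x-\mathbf b\|_2^2=\mu^2$, and (2.5) gives $D(\mathbf x^*)=\frac12\mu^2+2\lambda\mu$. So (4.1) is an equality.

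### 5.2. Comparison with the printed statement

**The singular value.** For $\lambda>0$, one cannot replace $\tilde\sigma_{\min}(\mathbf A)$ in $q_k$ by the smallest positive singular value of $\mathbf A$ itself. Take vectors $\mathbf u,\mathbf v$ of sufficiently large dimension, with entries of modulus at most $1/22$, such that $\|\mathbf u\|_2^2=24$ and $\|\mathbf v\|_2^2=8$. Let $\lambda=1$, $\beta_0=m=2$, and

$$\mathbf A=\frac15\begin{pmatrix}1&0&\mathbf u^T&\mathbf 0\\4&-1&\mathbf 0&\mathbf v^T\end{pmatrix},\qquad\mathbf b=\begin{pmatrix}1/5\\0\end{pmatrix}.$$

The rows are unit vectors with inner product $4/25$, so $\sigma_{\min}^2(\mathbf A)=21/25$. The feasible point $(1,4,\mathbf 0,\mathbf 0)$ equals $S_1(110\mathbf a_1-25\mathbf a_2)$, so it is $\hat{\mathbf x}$. Thus $\mu=1$, $D_0=27/2$, $\gamma_0=1$ and $i_0=1$. The replacement would give $q_0=43/50$.

For either step, $\mathbf x_1^*$ is a multiple of $\mathbf a_1$. If $s$ is its first entry, then (2.4) gives

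$$D_1\ge D_0-s+\tfrac12S_1(s)^2\ge D_0-\tfrac32=\tfrac89D_0>\tfrac{43}{50}D_0 .$$

**Two misprints.** In the norm estimate of [19, Theorem 4.2], the product has $q_k$ in place of $q_i$, and the square root has $\|\hat{\mathbf x}\|_1^2$ in place of $\|\hat{\mathbf x}\|_1$. The proof there leads to the form used in (4.3). The version with the square fails for $\mathbf A=(1)$ and $0<b=\lambda<1/10$. The first inexact step then leaves the error $\lambda$, while that version would bound it by $\lambda\sqrt{5(1+2\lambda)/6}<\lambda$.

## 6. Conclusion

The noiseless convergence theorem for SSKM follows from a coordinatewise estimate, the expansion of a square, and a sign argument. No analysis of the dual solution set is needed, and the contraction factor improves. We have not treated the separate estimate for noisy data in [19]. Lemma 4.2 does not depend on the algorithm, so it can replace (1.2) wherever that bound is used.
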